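# Partition functions, frequency randomization, and the exact solution of measurement-based quantum minimax LQG control at nonzero temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper solves the infinite-horizon minimax LQG problem for a linear quantum plant whose input fields lie within a given quantum relative entropy rate of nominal Gaussian white noise. The nominal noise has nonzero temperature in every channel, the plant is stabilizable and detectable, and the feedback uses a fixed measurement of output quadratures. Quadratic-exponential functionals provide only an upper bound for this problem. We express the exact worst-case cost of a linear controller, over Gaussian and non-Gaussian states, through a frequency integral of logarithms of quadratic partition functions. The resulting design problem is strongly convex. Its unique solution is optimal among all causal controllers, including nonlinear and time-varying ones, and is a limit of finite-dimensional controllers. In contrast to the classical theory, if the channels have a common temperature and an explicit matrix of plant data is nonzero, then no finite-dimensional linear time-invariant controller is optimal at any positive level of uncertainty.

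## 1. Introduction

Feedback design for an open quantum system relies on a model for the state of the surrounding fields. For open quantum harmonic oscillators, governed by linear quantum stochastic differential equations [1, 2], this model is usually Gaussian white noise. Linear-quadratic-Gaussian (LQG) control then minimizes the mean of an integral quadratic cost $\varphi_T$ over a time interval $[0,T]$. The actual fields, however, can be coloured, squeezed, non-Gaussian or entangled over time. All these deviations are covered if one admits every state within quantum relative entropy $\varepsilon T$ of the nominal state and minimizes the worst-case cost.

For classical plants, this minimax LQG problem was solved by Petersen, James and Dupuis [3] and by Ugrinovskii and Petersen [4]. It reduces exactly to risk-sensitive control, and the optimal controller is finite-dimensional and is found from two Riccati equations.

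The search for a quantum version of this theory is one of the main motivations for quadratic-exponential functionals (QEFs). Building on [5, 6], Vladimirov, Petersen and James [7] obtained the bound

$$
\limsup_{T\to\infty}\frac1T\sup_{\sigma:\ \mathbf D(\sigma\|\rho_T)\le\varepsilon T}\mathbf E_\sigma\varphi_T\le\inf_{\theta>0}\frac2\theta\Big(\varepsilon+\limsup_{T\to\infty}\frac1T\ln\mathbf E_{\rho_T}\mathrm e^{\theta\varphi_T/2}\Big),\tag{1}
$$

where $\rho_T$ is the nominal state. Their parametric randomization and symplectic factorization techniques [8] were developed for computing such exponential moments. This line of work has produced frequency-domain and state-space formulas for the QEF rate [9, 10] and first-order optimality conditions for controllers of fixed order [11, 12]. However, (1) passes through the Golden–Thompson inequality and, as noted in [7], need not be attained. To our knowledge, neither its left-hand side nor a controller minimizing it has been determined. The guaranteed cost design of [13] concerns a different, parametric, uncertainty.

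We solve the minimax problem itself for stabilizable and detectable plants with a fixed quadrature measurement and nominal fields at nonzero temperature. For purely vacuum fields there is nothing to solve, since no other state has finite entropy relative to a pure state. The following results hold for every $\varepsilon>0$.

- Theorem 1 gives the exact worst-case cost rate of a linear controller. It has the form of the right-hand side of (1), with the QEF rate replaced by the explicit integral (15).
- Theorem 2 shows that this rate has a unique minimizer, which no nonlinear or time-varying controller improves upon, and which is the limit of solutions of finite-dimensional convex programs.
- Theorem 3 shows, for equal temperatures or under a rank condition, that the optimal controller can be finite-dimensional only if access to future observations would not reduce the optimal cost. For equal temperatures, it excludes this possibility whenever the matrix (23) is nonzero.

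Several ingredients are known. These are the variational formula for quantum relative entropy [14, 15], the symplectic diagonalization of Gaussian Gibbs states [8, 16], and the Youla parameterization [17]. Establishing optimality of linear feedback through a least favourable Gaussian law is familiar from classical distributionally robust control [18, 19]. Nonrational optimal controllers were found for classical Wasserstein uncertainty in [20], where they are caused by a square root. The steps specific to the present problem are a two-copy randomization over frequency grids, which bounds the cost in an arbitrary quantum state at every horizon, and a transcendence argument based on the Bose–Einstein function.

Section 2 formulates the problem. Section 3 introduces the spectral criterion and its dual representation. Section 4 proves the upper bound, and Section 5 proves the matching lower bound. Section 6 solves the minimax problem. Section 7 treats finite-dimensional controllers, and Section 8 concludes. Appendices A and B contain auxiliary lemmas.

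## 2. Quantum plant with uncertain input fields

Let $W$ be a vector of an even number $m$ of self-adjoint quantum Wiener processes with the canonical commutation relations (CCRs) $[W(s),W(t)^{\rm T}]=2i\min(s,t)J$, where $J$ is real, orthogonal and antisymmetric. The matrix $\Sigma:=iJ$ is Hermitian, and $\Sigma^2=I$. In the nominal state, $W$ is zero-mean Gaussian with $\mathbf E(W(s)W(t)^{\rm T})=\min(s,t)(V_0+iJ)$, where $V_0$ is real symmetric and

$$
V_0+iJ\succ0.\tag{2}
$$

This strict inequality is what we mean by nonzero temperature in every channel. For example, $V_0=(\coth\beta)I$ describes thermal fields with a common mean photon number $1/(\mathrm e^{2\beta}-1)$.

The plant variables $X$, the observation $Y$ and the criterion process $Z$ obey

$$
\mathrm dX=(AX+EU)\mathrm dt+B\mathrm dW,\qquad \mathrm dY=CX\mathrm dt+D\mathrm dW,\qquad Z=\begin{bmatrix}SX\\U\end{bmatrix},\tag{3}
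$$

where $U$ is the classical control signal and all matrices are real. We have $[X,X^{\rm T}]=2i\Theta$ with $\Theta$ nonsingular, and

$$
A\Theta+\Theta A^{\rm T}+BJB^{\rm T}=0,\qquad \Theta C^{\rm T}+BJD^{\rm T}=0,\qquad DJD^{\rm T}=0,\qquad DD^{\rm T}=I.\tag{4}
$$

These are the usual physical realizability and normalization conditions. They make $Y$ commute with itself at all times and with the present and future plant variables [11].

Throughout the paper, **$(A,E)$ is stabilizable, $(C,A)$ and $(S,A)$ are detectable, and $S(sI-A)^{-1}B\not\equiv0$**. The last assumption excludes a trivial case. The vector $X(0)$ is independent of the fields and is in a fixed zero-mean Gaussian state with covariance $P_0+i\Theta\succcurlyeq0$. Nonsingularity of $\Theta$ implies $P_0\succ0$.

Let $\rho_T$ be the nominal state on the von Neumann algebra generated, in the cyclic representation of this state, by the Weyl operators of $W$ over $[0,T]$. For a fixed $\varepsilon>0$, the uncertainty class is

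$$
\mathfrak R_T:=\{\text{normal states }\sigma:\ \mathbf D(\sigma\|\rho_T)\le\varepsilon T\}.\tag{5}
$$

Here $\mathbf D$ is Araki's relative entropy [15]. It is convex, additive over tensor products, and does not increase under restriction to a subalgebra. For finitely many modes it equals $\operatorname{Tr}\sigma(\ln\sigma-\ln\rho)$. We write $\mathbf E_\sigma$ for the expectation over the product of $\sigma$ and the initial plant state.

To describe the controllers, choose $L$ and $M$ so that $A_L:=A-LC$ and $A_M:=A+EM$ are Hurwitz, and introduce the observer

$$
\mathrm d\xi=(A\xi+EU)\mathrm dt+L\mathrm d\eta,\qquad \mathrm d\eta:=\mathrm dY-C\xi\mathrm dt,\qquad \xi(0)=0.
$$

The error $e:=X-\xi$ satisfies

$$
\mathrm de=A_Le\,\mathrm dt+(B-LD)\mathrm dW,\qquad \mathrm d\eta=Ce\,\mathrm dt+D\mathrm dW.\tag{6}
$$

Thus $\eta$ does not depend on the control. It is a classical process which generates the same filtration as the observation of the uncontrolled plant.

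An *admissible controller* is any process $U$ which is progressively measurable for this filtration and has almost surely square integrable paths. This includes every causal feedback of $Y$, however nonlinear, for which the closed loop has a strong solution. The controller may depend on $T$. Each $Z_k(t)$ is the sum of a linear function of $e(t)$ and a function of the past of $\eta$, and these two terms commute. Hence the cost

$$
\mathbf E_\sigma\varphi_T:=\int_0^T\sum_k\mathbf E_\sigma\big(Z_k(t)^2\big)\mathrm dt\in[0,+\infty]
$$

is well defined.

Put $v:=U-M\xi$. The transfer functions from $\mathrm dW$ to $\mathrm d\eta$, from $v$ to $Z$, and from $\mathrm dW$ to $Z$ (for $v=0$) are stable and are given by

$$
\begin{aligned}
H(s)&=D+C(sI-A_L)^{-1}(B-LD),\\
G(s)&=\begin{bmatrix}0\\I\end{bmatrix}+\begin{bmatrix}S\\M\end{bmatrix}(sI-A_M)^{-1}E,\\
F_0(s)&=\begin{bmatrix}S\\0\end{bmatrix}(sI-A_L)^{-1}(B-LD)+\begin{bmatrix}S\\M\end{bmatrix}(sI-A_M)^{-1}LH(s).
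\end{aligned}\tag{7}
$$

Let $\mathcal H^2$ be the space of Laplace transforms $Q$ of real matrix functions $q\in L^2(\mathbb R_+)$. By a *linear controller* we mean the time-invariant law $v(t)=\int_0^tq(t-s)\mathrm d\eta(s)$. Its closed-loop transfer function is

$$
F_Q:=F_0+GQH\in\mathcal H^2.\tag{8}
$$

Stabilizing finite-dimensional strictly proper controllers correspond exactly to rational $Q\in\mathcal H^2$ [17]. For a linear controller, the response of $Z$ to $X(0)$ is square integrable over $\mathbb R_+$. Its contribution to the cost is therefore additive and bounded uniformly in $T$ and $\sigma$.

In frequency integrals, transfer functions are evaluated at $s=i\lambda$, and $\|F\|_2^2:=\frac1{2\pi}\int_{\mathbb R}\operatorname{Tr}(F^*F)\mathrm d\lambda$.

## 3. Quadratic partition functions and a spectral criterion

Call a vector $w$ of $m$ operators *canonical* if

$$
[w_j,w_k]=0,\qquad [w_j,w_k^\dagger]=2\Sigma_{jk},\tag{9}
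$$

where the CCRs for the real and imaginary parts hold in the Weyl form. Such a vector describes $m$ modes. Its *covariance* is the Hermitian matrix with entries $V_{jk}:=\frac12\mathbf E(w_jw_k^\dagger+w_k^\dagger w_j)$. A Hermitian matrix $R$ specifies the quadratic Hamiltonian

$$
h_R:=\frac12\sum_{j,k}R_{kj}(w_jw_k^\dagger+w_k^\dagger w_j),
$$

whose mean is $\operatorname{Tr}(RV)$.

For $R\succ0$, the matrix $\Sigma R$ is diagonalizable with real nonzero eigenvalues $\nu_k$. Diagonalization of $R^{-1/2}\Sigma R^{-1/2}$ gives a matrix $N$ such that

$$
N^*RN=\operatorname{diag}(|\nu_k|),\qquad N^*\Sigma N=\operatorname{diag}(\operatorname{sign}\nu_k).
$$

The entries of $N^{-1}w/\sqrt2$ are annihilation or creation operators of distinct modes. In terms of their number operators $n_k$, we have $h_R=\sum_k|\nu_k|(2n_k+1)$, whence $\operatorname{Tr}\mathrm e^{-h_R}=\prod_k(2\sinh|\nu_k|)^{-1}$. The Gibbs state $\rho_R\propto\mathrm e^{-h_R}$ is zero-mean Gaussian, with $\mathbf E(ww^{\rm T})=0$ and covariance

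$$
\mathbf V(R):=N\operatorname{diag}(\coth|\nu_k|)N^*=\coth(\Sigma R)\Sigma\succ R^{-1}.\tag{10}
$$

Simultaneous diagonalization of $V$ and $\Sigma$ shows, conversely, that $\mathbf V$ is a bijection onto the open convex set $\mathbb V:=\{V:\ V\pm\Sigma\succ0\}$, with inverse $R=\Sigma\operatorname{arcoth}(V\Sigma)$. By (2), $V_0=\mathbf V(R_0)$ for a real symmetric $R_0\succ0$. In the case of a common temperature, $R_0=\beta I$.

For a Hermitian matrix $\Pi\prec R_0$, define

$$
\psi(\Pi):=\ln\frac{\operatorname{Tr}\mathrm e^{-h_{R_0-\Pi}}}{\operatorname{Tr}\mathrm e^{-h_{R_0}}}=\ln\frac{\det\sin(JR_0)}{\det\sin(J(R_0-\Pi))},\tag{11}
$$

and put $\psi(\Pi):=+\infty$ otherwise. For $V=\mathbf V(R)$, let $\chi(V):=\mathbf D(\rho_R\|\rho_{R_0})$. Note that $\mathrm e^{\psi(\Pi)}=\operatorname{Tr}\exp(\ln\rho_{R_0}+h_\Pi)$. The QEF $\operatorname{Tr}(\rho_{R_0}\mathrm e^{h_\Pi})$ studied in [8] is the Golden–Thompson upper bound for this quantity.

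**Lemma 1.** *Suppose finitely many canonical vectors, describing distinct sets of modes, have finite covariances $V_1,\dots,V_l$ in a state $\sigma$. Then, for Hermitian matrices $\Pi_j$,*

$$
\sum_j\operatorname{Tr}(\Pi_jV_j)\le\mathbf D(\sigma\|\rho_{R_0}^{\otimes l})+\sum_j\psi(\Pi_j).\tag{12}
$$

*The functions $\psi$ and $\chi$ are convex, smooth on their domains, and invariant under complex conjugation. The gradient of $\psi$ is $\mathbf V(R_0-\Pi)$, and*

$$
\psi(\Pi)=\sup_{V\in\mathbb V}\big(\operatorname{Tr}(\Pi V)-\chi(V)\big)\ge0\qquad\text{for all }\Pi\succcurlyeq0.\tag{13}
$$

*Proof.* Finite second moments imply finite von Neumann entropy. For $\Pi_j\prec R_0$, the right-hand side of (12) minus its left-hand side is therefore $\mathbf D(\sigma\|\bigotimes_j\rho_{R_0-\Pi_j})\ge0$. In particular,

$$
\operatorname{Tr}(\Pi V)\le\chi(V)+\psi(\Pi),\quad\text{with equality for }V=\mathbf V(R_0-\Pi).\tag{14}
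$$

Hence, on its domain, each of the two functions is the Legendre transform of the other. Together with (10) and (11), this gives the listed properties and (13) for $\Pi\prec R_0$.

For any other $\Pi\succcurlyeq0$, let $t_0\le1$ be the smallest positive number for which $R_0-t_0\Pi$ is singular. The supremum in (13) is at least $\psi(t\Pi)$ for $0<t<t_0$. This tends to $+\infty$ as $t\uparrow t_0$, because the $|\nu_k|$ remain bounded and their product $\det(R_0-t\Pi)$ tends to zero. ∎

Let $F\ne0$ be a square integrable matrix function of frequency whose values at $\pm\lambda$ are complex conjugate. Every $F_Q$ is such a function. Define

$$
\Psi_\theta(F):=\frac1{4\pi}\int_{\mathbb R}\psi(\theta F^*F)\,\mathrm d\lambda,\qquad
\mathcal J(F):=\inf_{\theta>0}\frac2\theta\big(\varepsilon+\Psi_\theta(F)\big).\tag{15}
$$

Finiteness of $\Psi_\theta(F)$ requires $\theta F^*F\prec R_0$ almost everywhere, while $\psi(\Pi)=O(\operatorname{Tr}\Pi)$ for small $\Pi\succcurlyeq0$. Thus $\mathcal J(F)$ is finite if and only if $F$ is essentially bounded.

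Let $\mathcal V$ be the convex set of smooth functions $V:\mathbb R\to\mathbb V$ which satisfy $V(-\lambda)=\overline{V(\lambda)}$ and equal $V_0$ outside a bounded interval. Put

$$
c(F,V):=\frac1{2\pi}\int_{\mathbb R}\operatorname{Tr}(FVF^*)\mathrm d\lambda,\qquad \mathcal D(V):=\frac1{4\pi}\int_{\mathbb R}\chi(V)\mathrm d\lambda,
$$

and $\mathcal V_x:=\{V\in\mathcal V:\ \mathcal D(V)<x\}$.

**Lemma 2.** *We have $\mathcal J(F)=\sup_{V\in\mathcal V_\varepsilon}c(F,V)$. If this value is finite, the infimum in (15) is attained.*

*Proof.* We first show that

$$
\sup_{V\in\mathcal V}\Big(\frac\theta2c(F,V)-\mathcal D(V)\Big)=\Psi_\theta(F).\tag{16}
$$

The inequality "$\le$" follows from (14). For the converse, take a dense sequence in $\mathbb V$ starting with $V_0$. For $0<\lambda\le k$, let $V(\lambda)$ be the best of its first $k$ terms in (13), with $\Pi=\theta F^*F$. Put $V=V_0$ for $\lambda>k$, and extend $V$ by conjugate symmetry. By monotone convergence, the corresponding values in (16) tend to $\Psi_\theta(F)$. Convolving each of these functions with an even mollifier gives elements of $\mathcal V$ with values in a fixed compact subset of $\mathbb V$. Dominated convergence then proves (16).

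The function $b(x):=\sup_{V\in\mathcal V_x}c(F,V)$ is nonnegative, nondecreasing and concave for $x>0$. By (16), $b(\varepsilon)\le\mathcal J(F)$. If $b(\varepsilon)$ is finite, then $b$ is finite everywhere and has a supergradient $\mu\ge0$ at $\varepsilon$. Hence

$$
c(F,V)-\mu\mathcal D(V)\le b(\varepsilon)-\mu\varepsilon,\qquad V\in\mathcal V.
$$

Since $F\ne0$, the function $c(F,\cdot)$ is unbounded on $\mathcal V$, so $\mu>0$. For $\theta=2/\mu$, relation (16) yields $\frac2\theta(\varepsilon+\Psi_\theta(F))\le b(\varepsilon)$. ∎

## 4. Frequency randomization and an upper bound for arbitrary states

Consider the finite-horizon Fourier transform of the fields,

$$
\widehat w(\lambda):=\frac1{\sqrt T}\int_0^T\mathrm e^{-i\lambda t}\mathrm dW(t).\tag{17}
$$

It is canonical at the nonzero multiples of $2\pi/T$, but at other frequencies it violates the first relation in (9). Taking two copies of the fields removes this obstruction and allows the frequency grid to be shifted at random.

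**Lemma 3.** *For every linear controller, there is a constant $\kappa$ such that $\mathbf E_\sigma\varphi_T\le T\mathcal J(F_Q)+\kappa$ for all $T>0$ and $\sigma\in\mathfrak R_T$.*

*Proof.* Let $g\in L^2([0,T],\mathbb R^m)$ have unit norm. In the nominal state, $\zeta:=\int_0^Tg^{\rm T}\mathrm dW$ is Gaussian with variance at most $\|V_0\|$. Monotonicity of $\mathbf D$ and the classical entropy inequality give

$$
\mathbf E_\sigma(\zeta^2)\le4\|V_0\|\big(\varepsilon T+\tfrac12\ln2\big).
$$

Thus the symmetrized second moments of the fields are specified by a bounded operator on $L^2$. In particular, (17) has a finite covariance $V^\sigma(\lambda)$.

Let $f$ be the impulse response of $F:=F_Q$, extended by zero to negative times, and put $\Pi:=F^*F$. Let $\kappa$ bound the contribution of $X(0)$. Extending the time integration to $\mathbb R$ and using the Plancherel identity, we obtain

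$$
\mathbf E_\sigma\varphi_T-\kappa\le\int_{\mathbb R}\mathbf E_\sigma\Big|\int_0^Tf(t-s)\mathrm dW(s)\Big|^2\mathrm dt=\frac T{2\pi}\int_{\mathbb R}\operatorname{Tr}(\Pi V^\sigma)\mathrm d\lambda.\tag{18}
$$

Averaging $\sigma$ with its image under $W\mapsto-W$ preserves $V^\sigma$ and does not increase the relative entropy. We may therefore assume that $\sigma$ has zero mean.

Take two copies of the fields, with transforms $\widehat w'$ and $\widehat w''$, and put

$$
w(\lambda):=\frac{\widehat w'(\lambda)+i\widehat w''(\lambda)}{\sqrt2}.
$$

The contributions of the two copies cancel in the first of the following commutators and add in the second:

$$
[w_j(\lambda),w_k(\lambda')]=0,\qquad [w_j(\lambda),w_k(\lambda')^\dagger]=\frac{2\Sigma_{jk}}T\int_0^T\mathrm e^{-i(\lambda-\lambda')t}\mathrm dt.
$$

Consequently, for any $\omega$, the vectors $w(\lambda_k)$ on the grid $\lambda_k:=\omega+2\pi k/T$, $k\in\mathbb Z$, are canonical and describe distinct modes. The same calculation for second moments shows that $\rho_T\otimes\rho_T$ puts them in a product of copies of $\rho_{R_0}$. In the state $\sigma\otimes\sigma$, their covariances are $V^\sigma(\lambda_k)$, and the relative entropy is at most $2\varepsilon T$.

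Apply (12) to finitely many grid points and let their number increase. All the terms are nonnegative, so

$$
\theta\sum_{k\in\mathbb Z}\operatorname{Tr}\big(\Pi(\lambda_k)V^\sigma(\lambda_k)\big)\le2\varepsilon T+\sum_{k\in\mathbb Z}\psi(\theta\Pi(\lambda_k)).
$$

Averaging over $\omega$, uniformly distributed on $[0,2\pi/T]$, turns each sum into $\frac T{2\pi}\int_{\mathbb R}$. The right-hand side of (18) is therefore at most $\frac{2T}\theta(\varepsilon+\Psi_\theta(F))$ for every $\theta>0$. ∎

## 5. Gaussian states and a lower bound for arbitrary controllers

We now realize each $V\in\mathcal V_\varepsilon$ by field states. As in Appendix A, $[a]_T$ denotes the compression of the Fourier multiplier $a$ to $L^2[0,T]$. The relation $\simeq$ means that two families of operators differ by $o(\sqrt T)$ in the Hilbert–Schmidt norm. Positive constants denoted by $\delta$ are independent of $T$ and of the controller.

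**Lemma 4.** *For every $V\in\mathcal V_\varepsilon$, there are zero-mean Gaussian states $\sigma_T$, belonging to $\mathfrak R_T$ for large $T$, with the following two properties. For each linear controller,*

$$
\mathbf E_{\sigma_T}\varphi_T=Tc(F_Q,V)+o(T).\tag{19}
$$

*For the infimum over all admissible controllers,*

$$
\inf_U\mathbf E_{\sigma_T}\varphi_T\ge T\min_{Q\in\mathcal H^2}c(F_Q,V)-o(T).\tag{20}
$$

*Proof. Construction of the states.* Let $\lambda_k:=2\pi k/T$. The vectors $\widehat w(\lambda_k)$, $k\ge1$, are canonical. In the nominal state, each of them is in the state $\rho_{R_0}$ and is independent of all other Fourier modes. Define $\sigma_T$ by replacing these factors with the Gibbs states of covariance $V(\lambda_k)$. Only finitely many factors change, so $\sigma_T$ is normal, and

$$
\mathbf D(\sigma_T\|\rho_T)=\sum_{k\ge1}\chi(V(\lambda_k))=T\mathcal D(V)+o(T).
$$

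The symmetrized covariance operator $\mathcal C_T$ of $\mathrm dW$ multiplies the $k$th Fourier coefficient by $V(\lambda_k)$ for $k\ne0$, and by $V_0$ for $k=0$. Hence $\delta I\preccurlyeq\mathcal C_T\preccurlyeq\delta^{-1}I$. Let the Schwartz function $g$ be the inverse Fourier transform of $V-V_0$. By Poisson summation, $\mathcal C_T-[V]_T$ has the kernel

$$
\sum_{j\ne0}g(t-s+jT)-\frac{V(0)-V_0}T,
$$

whose Hilbert–Schmidt norm is bounded as $T\to\infty$. The cost of a linear controller is $\operatorname{Tr}([F_Q]_T\mathcal C_T[F_Q]_T^*)+O(1)$, so Lemma 5 gives (19).

*Reduction to linear time-varying controllers.* Equip square integrable self-adjoint variables with the inner product $\langle a,b\rangle:=\operatorname{Re}\mathbf E_{\sigma_T}(ab)$. Let $\mathfrak L$ be the closed real linear span of $X(0)$ and $W$, and let $\mathfrak L_\eta\subset\mathfrak L$ be that of $\eta$.

For $a,b\in\mathfrak L$, the Weyl CCRs give $\mathrm e^{i(b+ta)}=\mathrm e^{ita/2}\mathrm e^{ib}\mathrm e^{ita/2}$. Differentiating the Gaussian expectation of this operator at $t=0$, we find

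$$
\tfrac12\mathbf E_{\sigma_T}(a\mathrm e^{ib}+\mathrm e^{ib}a)=i\langle a,b\rangle\mathbf E_{\sigma_T}\mathrm e^{ib}.
$$

Hence every $a\in\mathfrak L\ominus\mathfrak L_\eta$ is orthogonal to $\cos b$ and $\sin b$ for all $b\in\mathfrak L_\eta$. It is thus orthogonal to every square integrable real function of $\eta$. It follows that a function of $\eta$ which is orthogonal to $\mathfrak L_\eta$ is orthogonal to all of $\mathfrak L$.

Consider an admissible controller of finite cost. The process $Z$ is the sum of $[G]_Tv$ and a fixed process with values in $\mathfrak L$. By Lemma 6, $v$ is mean square integrable. Let $\widehat v(t)$ be the projection of $v(t)$ onto $\mathfrak L_\eta$. Since $\eta$ is a classical Gaussian process, the elements of $\mathfrak L_\eta$ orthogonal to its past are independent of that past. Therefore $\widehat v(t)$ is a linear function of $\eta(s)$, $s\le t$. The process $[G]_T(v-\widehat v)$ is orthogonal to $\mathfrak L$, so replacing $v$ with $\widehat v$ does not increase the cost.

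*Reduction to time-invariant controllers.* By Lemma 6, the quadratic functional $Q\mapsto c(F_Q,V)$ is coercive on $\mathcal H^2$. Let $F$, $v_\circ$ and $Z_\circ$ correspond to its minimizer. The optimality condition says that $\Gamma:=G^*FVH^*$ is orthogonal to $\mathcal H^2$. Thus the kernel of $[\Gamma]_T$ vanishes for $t>s$.

Define $\mathcal O_T:\ x\mapsto C\mathrm e^{tA_L}x$, and let $P_\infty$ be the controllability Gramian of $(A_L,B-LD)$. Since $P_0\succ0$, the covariance operator of $\mathrm d\eta$ satisfies

$$
[H]_T\mathcal C_T[H]_T^*+\mathcal O_TP_0\mathcal O_T^*\succcurlyeq\delta\big([H]_T[H]_T^*+\mathcal O_TP_\infty\mathcal O_T^*\big)=\delta[HH^*]_T.
$$

The last operator is uniformly positive definite by Lemma 6. Hence

$$
\widehat v(t)-v_\circ(t)=\int_0^tp(t,s)\mathrm d\eta(s)
$$

for a Hilbert–Schmidt Volterra operator $p$. Using Lemma 6 again,

$$
\mathbf E_{\sigma_T}\|[G]_T(\widehat v-v_\circ)\|^2\ge\delta\|p\|_{\rm HS}^2.
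$$

The symmetrized cross-covariance operator $\mathcal K_T$ of $Z_\circ$ and $\mathrm d\eta$ equals $[F]_T\mathcal C_T[H]_T^*$, up to a contribution from $X(0)$ of bounded Hilbert–Schmidt norm. By Lemma 5, $[G]_T^*\mathcal K_T\simeq[\Gamma]_T$, and $[\Gamma]_T$ is orthogonal to $p$. The cross term in the cost of $Z_\circ+[G]_T(\widehat v-v_\circ)$ is $2\langle[G]_T^*\mathcal K_T,p\rangle_{\rm HS}$. This cost is therefore at least

$$
Tc(F,V)-o(T)-o(\sqrt T)\|p\|_{\rm HS}+\delta\|p\|_{\rm HS}^2,
$$

where the $o$-terms do not depend on $p$. Minimization over $\|p\|_{\rm HS}$ proves (20). ∎

**Theorem 1.** *Under the assumptions of Section 2, every linear controller $Q\in\mathcal H^2$ satisfies*

$$
\lim_{T\to\infty}\frac1T\sup_{\sigma\in\mathfrak R_T}\mathbf E_\sigma\varphi_T=\mathcal J(F_Q)=\inf_{\theta>0}\frac2\theta\Big(\varepsilon+\frac1{4\pi}\int_{\mathbb R}\ln\frac{\det\sin(JR_0)}{\det\sin(J(R_0-\theta F_Q^*F_Q))}\,\mathrm d\lambda\Big),
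$$

*where the integrand is $+\infty$ unless $\theta F_Q^*F_Q\prec R_0$. The limit is finite if and only if $F_Q$ is bounded.*

*Proof.* Lemma 3 gives the upper bound. The lower bound follows from (19) and Lemma 2. ∎

Two limiting cases relate this formula to earlier ones. If $R_0$ and $\Pi$ are multiplied by a common factor tending to zero, then (11) tends to $-\ln\det(I-R_0^{-1}\Pi)$. This is the integrand of the classical risk-sensitive rate [21].

At the other extreme, let $R_0=\beta I$ with $\beta\to\infty$, let $F$ be bounded, and take $\theta=\sqrt\beta$. Cauchy's formula for $\coth(\beta z)$ on the circles $|z\pm1|=\frac12$ gives $\mathbf V(R_0-\theta F^*F)=V_0+O(\beta^{-1/2})$ uniformly in frequency. Since $\psi(\Pi)\le\operatorname{Tr}(\Pi\mathbf V(R_0-\Pi))$, the exact worst-case rate exceeds the nominal rate $c(F,V_0)$ by only $O(\beta^{-1/2})$. By contrast, the right-hand side of (1) exceeds the nominal rate even for vacuum fields, unless the QEF rate is identically $\theta/2$ times the nominal rate.

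## 6. Solution of the minimax control problem

Let $\gamma:=\inf_{Q\in\mathcal H^2}\mathcal J(F_Q)$, which is finite because $F_0$ is bounded. Let $\mathcal Q_N$ be the space of rational functions $\sum_{k=1}^Nq_k(s+1)^{-k}$ with real matrix coefficients.

**Theorem 2.** *Under the assumptions of Section 2, the following statements hold for every $\varepsilon>0$.*

*(i) The value $\gamma$ is attained at a unique $Q_*\in\mathcal H^2$. This function is bounded in the right half-plane, and*

$$
\|(F_Q-F_{Q_*})R_0^{-1/2}\|_2^2\le2\big(\mathcal J(F_Q)-\gamma\big),\qquad Q\in\mathcal H^2.\tag{21}
$$

*(ii) With $U$ ranging over all admissible controllers,*

$$
\lim_{T\to\infty}\frac1T\inf_U\sup_{\sigma\in\mathfrak R_T}\mathbf E_\sigma\varphi_T=\lim_{T\to\infty}\frac1T\sup_{\sigma\in\mathfrak R_T}\inf_U\mathbf E_\sigma\varphi_T=\gamma.\tag{22}
$$

*In particular, $Q_*$ has the least worst-case cost rate among all admissible controllers. Both limits are unchanged if $\sigma$ is restricted to Gaussian states.*

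*(iii) Minimization of $\frac2\theta(\varepsilon+\Psi_\theta(F_Q))$ over $\theta>0$ and $Q\in\mathcal Q_N$ is a convex problem in $(1/\theta,q_1,\dots,q_N)$. As $N\to\infty$, its value decreases to $\gamma$, and its optimal $Q$ converges to $Q_*$ in $\mathcal H^2$.*

*Proof.* (i) By Lemma 2, $Q\mapsto\mathcal J(F_Q)$ is a supremum of continuous convex functionals. One of them, $c(F_Q,V_0)$, is coercive. Hence the minimum is attained. For a minimizer, $F_{Q_*}$ is bounded on the imaginary axis, and so is $Q_*$ by Lemma 6. As an element of $\mathcal H^2$, the function $Q_*$ is then bounded in the right half-plane.

The function $(\mu,\Pi)\mapsto\mu\psi(2\Pi/\mu)$ is jointly convex for $\mu>0$. By (10), the gradient of $\psi$ at a positive semi-definite matrix is at least $R_0^{-1}$. Consequently,

$$
\mu\psi\big(2(\Pi+\Pi')/\mu\big)\ge\mu\psi(2\Pi/\mu)+2\operatorname{Tr}(R_0^{-1}\Pi'),\qquad\Pi,\Pi'\succcurlyeq0.
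$$

Take two closed-loop transfer functions $F_1,F_2$ of finite cost, and let $\mu$ be the average of their optimal values of $2/\theta$. For $F:=\frac12(F_1+F_2)$,

$$
\tfrac12(F_1^*F_1+F_2^*F_2)=F^*F+\tfrac14(F_1-F_2)^*(F_1-F_2).
$$

Combining these facts and integrating over frequency gives

$$
\mathcal J(F)+\tfrac14\|(F_1-F_2)R_0^{-1/2}\|_2^2\le\tfrac12\big(\mathcal J(F_1)+\mathcal J(F_2)\big).
$$

This strong convexity implies (21). Uniqueness follows from Lemma 6.

(ii) Lemma 3, applied to $Q_*$, bounds both upper limits in (22) by $\gamma$. By (20), both lower limits are at least

$$
\underline\gamma:=\sup_{V\in\mathcal V_\varepsilon}\min_{Q\in\mathcal H^2}c(F_Q,V),
$$

even when only Gaussian states are allowed. It remains to prove $\underline\gamma\ge\gamma$.

Fix $t\in(0,1)$, and for $V\in\mathcal V_\varepsilon$ put $V_t:=(1-t)V+tV_0\in\mathcal V_\varepsilon$. We have $c(F_Q,V_t)\ge tc(F_Q,V_0)$ and $c(F_0,V_t)\le\mathcal J(F_0)$. Hence the minimizer of $c(F_Q,V_t)$ lies in a closed ball $\mathcal B\subset\mathcal H^2$ which does not depend on $V$.

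Ky Fan's theorem [22] permits interchanging minimum and supremum for a function which is convex and lower semicontinuous on a compact convex set in one argument, and concave on a convex set in the other. Applying it with the weak topology on $\mathcal B$, and using Lemma 2, we obtain

$$
\underline\gamma\ge\sup_{V\in\mathcal V_\varepsilon}\min_{Q\in\mathcal B}c(F_Q,V_t)=\min_{Q\in\mathcal B}\sup_{V\in\mathcal V_\varepsilon}c(F_Q,V_t)\ge(1-t)\gamma.
$$

Now let $t\to0$.

(iii) Joint convexity follows from (16), and a minimizer exists as in (i). In view of (21) and Lemma 6, it suffices to approach $\gamma$ within $\bigcup_N\mathcal Q_N$.

Let $\theta$ be optimal for $F_*:=F_{Q_*}$. Then $\|F_*(s)R_0^{-1/2}\|^2\le1/\theta$ in the right half-plane. Put $Q_a(s):=Q_*(s+a)$. As $a\downarrow0$, we have $F_{Q_a}\to F_*$ in $\mathcal H^2$. Also, $F_{Q_a}(i\lambda)-F_*(a+i\lambda)\to0$ uniformly in $\lambda$, because $Q_*$ is bounded and the functions (7) are uniformly continuous in the closed right half-plane.

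The impulse response of $Q_a$ lies in $L^1\cap L^2$. The span of the functions $t^k\mathrm e^{-t}$ is dense in this space, since an annihilating element of $L^\infty+L^2$ has a Laplace transform vanishing to infinite order at $1$. We thus obtain $Q^{(j)}\in\bigcup_N\mathcal Q_N$ whose closed-loop transfer functions $F^{(j)}$ satisfy

$$
\|F^{(j)}-F_*\|_2\to0,\qquad\limsup_j\|F^{(j)}R_0^{-1/2}\|_\infty^2\le1/\theta.
$$

The function $\psi$ is Lipschitz on $\{0\preccurlyeq\Pi\preccurlyeq tR_0\}$ for each $t<1$. Hence, for $\theta'<\theta$, we have $\Psi_{\theta'}(F^{(j)})\to\Psi_{\theta'}(F_*)\le\Psi_\theta(F_*)$. It follows that $\limsup_j\mathcal J(F^{(j)})\le\gamma\theta/\theta'$, and we let $\theta'\uparrow\theta$. ∎

The proof also supplies a certificate of near-optimality. Each $V\in\mathcal V_\varepsilon$ gives a lower bound for $\gamma$ through a Wiener–Hopf problem, each $Q$ gives an upper bound through (15), and the gap can be made arbitrarily small.

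## 7. An obstruction to finite-dimensional optimal controllers

In the classical problem, the worst-case spectral density is $(R_0-\theta F^*F)^{-1}$, which is rational if $F$ is. Its quantum counterpart (10) involves the hyperbolic cotangent. We will show that the resulting essential singularities are incompatible with optimality of a rational controller, except in a degenerate situation.

Let $\gamma_{\rm nc}\le\gamma$ be the infimum of $\mathcal J(F_0+GQH)$ over the Fourier transforms $Q$ of all real $q\in L^2(\mathbb R)$. This is the value of the design problem with the causality constraint removed. Define

$$
\Delta:=E^{\rm T}S^{\rm T}SB\,(I-D^{\rm T}D)(\Pi_1-J\Pi_1J)D^{\rm T},\qquad \Pi_1:=B^{\rm T}S^{\rm T}SB.\tag{23}
$$

**Theorem 3.** *In addition to the assumptions of Section 2, suppose that either*

*(a) $R_0=\beta I$, or*

*(b) $SBx\ne0$ for every eigenvector $x\in\mathbb C^m$ of $JR_0$.*

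*If $Q_*$ is rational, then $\gamma=\gamma_{\rm nc}$. In case (a), rationality of $Q_*$ also implies $\Delta=0$. Hence, if $\Delta\ne0$, no finite-dimensional linear controller is optimal for any common temperature and any $\varepsilon>0$.*

Condition (b) holds, for example, for thermal channels at distinct temperatures when each channel directly drives a penalized variable.

*Proof.* Suppose $Q_*$ is rational. Put $F:=F_{Q_*}$ and $\Pi:=F^*F$, and let $\theta$ attain the infimum in (15).

*Step 1: optimality conditions.* Let $\theta_c:=\|FR_0^{-1/2}\|_\infty^{-2}$, so that $\theta\le\theta_c$. As $F$ is rational and strictly proper, this norm is attained at a finite frequency $\lambda_0$. Testing on a maximizing eigenvector shows that the largest eigenvalue $\ell(\lambda)$ of $R_0^{-1/2}\Pi R_0^{-1/2}$ is at least $1/\theta_c-O((\lambda-\lambda_0)^2)$. By (10), for $t<\theta_c$,

$$
\partial_t\Psi_t(F)=\frac1{4\pi}\int_{\mathbb R}\operatorname{Tr}\big(\Pi\mathbf V(R_0-t\Pi)\big)\mathrm d\lambda\ge\frac1{4\pi}\int_{\mathbb R}\frac{\ell}{1-t\ell}\mathrm d\lambda,
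$$

and the right-hand side tends to $+\infty$ as $t\uparrow\theta_c$. Moreover, $\Psi_t(F)$ is left-continuous at $\theta_c$ by monotone convergence. The minimum of $(\varepsilon+\Psi_t(F))/t$ therefore cannot occur at $\theta_c$.

Thus $\theta<\theta_c$, and $V_*:=\mathbf V(R_0-\theta\Pi)$ is bounded and real-analytic in $\lambda$. Stationarity in $\theta$ and the equality in (14) give

$$
c(F,V_*)=\gamma,\qquad\mathcal D(V_*)=\varepsilon.\tag{24}
$$

Stationarity of $\Psi_\theta(F_Q)$ along bounded directions, which are dense in $\mathcal H^2$, shows that $\Gamma:=G^*FV_*H^*$ is orthogonal to $\mathcal H^2$. Hence $\Gamma$ is the boundary value of a Hardy function in the left half-plane. Being real-analytic on the imaginary axis, it extends holomorphically to a neighbourhood of the closed left half-plane.

*Step 2: eigenvalue expansion.* Write $F^\sim(s):=F(-s)^{\rm T}$, and similarly for other transfer functions. Consider the rational matrix

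$$
\Lambda(s):=\Sigma\big(R_0-\theta F^\sim(s)F(s)\big).
$$

On the imaginary axis it is bounded and diagonalizable, with real nonzero eigenvalues. Away from finitely many points, the distinct eigenvalues $\nu_j^2$ of $\Lambda^2$ and their spectral projections $\mathsf P_j$ are holomorphic branches of algebraic functions. Fix a nonexceptional point $s_1$ on the axis, and choose $\nu_j(s_1)>0$. Near $s_1$, formula (10) gives

$$
\Gamma=\sum_jc_j\coth\nu_j,\qquad c_j:=\nu_j^{-1}G^\sim F\Lambda\mathsf P_j\Sigma H^\sim.\tag{25}
$$

We claim that every $c_j$ vanishes identically.

*Step 3: nonconstant eigenvalues.* Suppose that the set $\mathcal I$ of indices with $\nu_j$ nonconstant and $c_j\not\equiv0$ is nonempty. Analytic continuation along closed loops permutes the functions $\nu_j^2$, $j\in\mathcal I$. Their elementary symmetric functions are therefore rational. These rational functions are real and bounded on the imaginary axis, and at least one of them is nonconstant. The poles of that function lie off the axis and are symmetric about it, so it has a pole $s_0$ in the open left half-plane.

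Continue (25) within the left half-plane to a punctured neighbourhood of $s_0$. After a substitution $s=s_0+z^N$, all the $\nu_j$ and the entries of $c_j$ belong to the field $\mathbb K$ of meromorphic germs at $z=0$. So do the entries of $\Gamma$. Let $\mathcal I_0\ne\varnothing$ consist of those $j\in\mathcal I$ for which $\nu_j$ has a pole at $0$. All other terms of (25) are meromorphic at $0$, and hence so is $\sum_{j\in\mathcal I_0}c_j\coth\nu_j$.

For $j\ne k$, the functions $\nu_j\pm\nu_k$ are real and nonzero at $s_1$, so they are not constants in $i\pi\mathbb Q$. Lemma 7, applied entrywise, gives $c_j=0$ for $j\in\mathcal I_0$, a contradiction.

*Step 4: constant eigenvalues.* A locally constant eigenvalue $\nu$ of $\Lambda$ is an eigenvalue for all $s$, including $s=\infty$.

In case (a), this gives $\nu=\pm\beta$. A corresponding eigenvector $x$ on the imaginary axis satisfies $|(\beta I-\theta\Pi)x|=\beta|x|$. Since $0\prec\beta I-\theta\Pi\preccurlyeq\beta I$, we get $Fx=0$. Thus $c_j=0$.

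In case (b), take unit vectors $x_\lambda$ with $(R_0-\nu\Sigma)x_\lambda=\theta\Pi x_\lambda$, converging to some $x$ along a sequence $\lambda\to\infty$. Then $(R_0-\nu\Sigma)x=0$, and so $x^*F^*Fx_\lambda=0$. Multiplying by $\lambda^2$ and passing to the limit gives $\big(\lim_{s\to\infty}sF(s)\big)x=0$. In particular, $SBx=0$, contrary to (b). There are thus no constant eigenvalues in this case.

We have proved that

$$
\Gamma=0,\qquad G^\sim F\Lambda^{2k+1}\Sigma H^\sim=0,\quad k=0,1,2,\dots\tag{26}
$$

The first equality means that $Q_*$ minimizes $c(F_Q,V_*)$ over all square integrable $Q$, causal or not. By (14) and (24), every such $Q$ satisfies $\mathcal J(F_Q)\ge c(F_Q,V_*)\ge\gamma$. Hence $\gamma_{\rm nc}=\gamma$.

*Step 5: high-frequency expansion in case (a).* Let $P(s):=S(sI-A)^{-1}E$. By (3) and (7),

$$
G=\begin{bmatrix}P\\I\end{bmatrix}G_u,\qquad F=\begin{bmatrix}F_x\\KH\end{bmatrix},
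$$

where $G_u$ is an invertible rational matrix, $K=O(s^{-1})$ is rational, and $F_x=s^{-1}SB+O(s^{-2})$ as $s\to\infty$. We may therefore replace $G^\sim F$ in (26) with

$$
g:=P^\sim F_x+KH,\qquad P^\sim F_x=-s^{-2}E^{\rm T}S^{\rm T}SB+O(s^{-3}).
$$

Since $g=O(s^{-1})$ and $\Lambda\Sigma=\beta I+O(s^{-2})$, the case $k=0$ of (26) yields $gH^\sim=O(s^{-3})$. Because $H=D+O(s^{-1})$ and $DD^{\rm T}=I$, it follows that $K=O(s^{-2})$ and

$$
g=-s^{-2}E^{\rm T}S^{\rm T}SB(I-D^{\rm T}D)+O(s^{-3}).
$$

Consequently, $F^\sim F=-s^{-2}\Pi_1+O(s^{-3})$, and

$$
\Lambda^2-\beta^2I=\theta\beta s^{-2}(\Pi_1-J\Pi_1J)+O(s^{-3}).
$$

The cases $k=0$ and $k=1$ of (26) now give

$$
0=g(\Lambda^2-\beta^2I)\Lambda\Sigma H^\sim=-\theta\beta^2s^{-4}\Delta+O(s^{-5}),
$$

whence $\Delta=0$. ∎

For example, consider a single-mode cavity with two equal ports, where one output quadrature of the first port is measured. With $\mathbf J:=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$, it is described by

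$$
\Theta=\mathbf J,\quad J=I_2\otimes\mathbf J,\quad A=-I_2,\quad B=-[I_2\ \ I_2],\quad C=[1\ \ 0],\quad D=[1\ \ 0\ \ 0\ \ 0].
$$

For $E=S=I_2$, the assumptions of Section 2 hold and $\Delta=[-2\ \ 0]^{\rm T}$. The optimal linear controller for this cavity is therefore infinite-dimensional at every common nonzero temperature and every $\varepsilon>0$.

The first conclusion of Theorem 3 can also be used when (23) is inconclusive. Suppose (a) or (b) holds, and noncausal feedback strictly reduces the nominal LQG cost. The noncausal nominal optimum $F$ is bounded, so $\mathcal J(F)\to c(F,V_0)$ as $\varepsilon\to0$, whereas $\gamma$ is at least the causal LQG cost. Hence $\gamma_{\rm nc}<\gamma$, and $Q_*$ is nonrational, for all sufficiently small $\varepsilon>0$.

## 8. Conclusion

We have solved the minimax LQG problem with quantum relative entropy uncertainty for linear quantum plants with nominal fields at nonzero temperature and a fixed quadrature measurement. The role of the classical risk-sensitive rate is played exactly by a frequency integral of logarithmic partition functions. The design problem remains convex, and linear time-invariant feedback remains optimal among all causal controllers. Finite dimensionality of the optimal controller does not survive quantization, as the two-port cavity shows, although finite-dimensional controllers approach the optimal value.

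The paper does not address minimization of the QEF itself, coherent feedback, or combinations of thermal and exactly vacuum channels. The rate of convergence in Theorem 2(iii) is also left open.

## Appendix A. Truncated convolution operators and nondegeneracy of the plant

**Lemma 5.** *Let $a,a'\in L^2$ and $b\in L^\infty$ be matrix functions of frequency of compatible sizes. Then $\|[a]_T\|_{\rm HS}^2\le T\|a\|_2^2$ and, as $T\to\infty$,*

$$
\frac1T\langle[a]_T,[a']_T\rangle_{\rm HS}\to\langle a,a'\rangle,\qquad[b]_T[a]_T\simeq[ba]_T,\qquad[a]_T[b]_T\simeq[ab]_T.
$$

*Also, $[a]_T\mathcal E_T\simeq0$ for any operators $\mathcal E_T$ of bounded Hilbert–Schmidt norm.*

*Proof.* Let $\check a$ be the inverse Fourier transform of $a$. Then

$$
\|[a]_T\|_{\rm HS}^2=\int_{\mathbb R}(T-|t|)_+|\check a(t)|^2\mathrm dt,
$$

which gives the bound and, by polarization, the limit.

The part of convolution with $\check a$ which maps functions on $[0,T]$ to functions on the complement has squared Hilbert–Schmidt norm $\int_{\mathbb R}\min(|t|,T)|\check a(t)|^2\mathrm dt=o(T)$. The difference $[ba]_T-[b]_T[a]_T$ is this part followed by an operator of norm at most $\|b\|_\infty$. The other product is treated by taking adjoints.

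The last assertion is immediate for bounded $a$. It extends to all $a\in L^2$ by approximation, using the first bound. ∎

**Lemma 6.** *There is $\delta>0$ such that $G^*G\succcurlyeq\delta I$ and $HH^*\succcurlyeq\delta I$ on the imaginary axis, and $[G]_T^*[G]_T\succcurlyeq\delta I$ for all $T$.*

*Proof.* The output of $G$ is $(Sx,u)$, where $\dot x=Ax+Eu$, $x(0)=0$ and $u=Mx+v$. Choose $L_1$ so that $A-L_1S$ is Hurwitz. The equations

$$
\dot x=(A-L_1S)x+L_1(Sx)+Eu,\qquad v=u-Mx
$$

define a stable causal left inverse of $G$. This proves both assertions about $G$.

Since $H(\infty)=D$ has full row rank, it remains to check finite frequencies. Suppose $y_0^*H(i\lambda)=0$. Put $x^*:=y_0^*C(i\lambda I-A_L)^{-1}$ and $y^*:=y_0^*-x^*L$. Then

$$
x^*(A-i\lambda I)+y^*C=0,\qquad x^*B+y^*D=0.
$$

Multiply the first equality on the right by $\Theta$ and the second by $JD^{\rm T}$. Using (4) and the second equality, we obtain

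$$
x^*\Theta(A^{\rm T}+i\lambda I)=0,\qquad x^*\Theta C^{\rm T}=0.
$$

Thus $A\Theta x=i\lambda\Theta x$ and $C\Theta x=0$. Detectability gives $x=0$, and then $y_0=y=0$. ∎

## Appendix B. Linear independence of hyperbolic cotangents

Recall that $\mathbb K$ is the field of meromorphic germs at $z=0$.

**Lemma 7.** *Suppose $\nu_1,\dots,\nu_l\in\mathbb K$ have poles at $0$, and none of the germs $\nu_j\pm\nu_k$, $j\ne k$, is a constant in $i\pi\mathbb Q$. If $c_1,\dots,c_l\in\mathbb K$ and $\sum_jc_j\coth\nu_j\in\mathbb K$, then all the $c_j$ vanish.*

*Proof.* The functions $\mathrm e^\omega$, where $\omega$ ranges over polynomials in $1/z$ without constant term, are linearly independent over $\mathbb K$. To recall the classical argument, divide a shortest nontrivial relation by one of its terms and differentiate. The resulting shorter relation must be trivial. This forces $\mathrm e^\omega\in\mathbb K$ for some $\omega\ne0$, which is impossible because $\mathrm e^\omega$ has an essential singularity.

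Discard the terms with $c_j=0$ and suppose that some terms remain. The principal parts of the $\nu_j$ generate a free abelian group, with a basis $\omega_1,\dots,\omega_r$. By the preceding paragraph, the functions $x_h:=\mathrm e^{2\omega_h}$ are algebraically independent over $\mathbb K$. Write $\mathrm e^{2\nu_j}=u_jx^{n_j}$, where $u_j\in\mathbb K\setminus\{0\}$ and $n_j\in\mathbb Z^r\setminus\{0\}$. Then the rational function

$$
\sum_jc_j\frac{u_jx^{n_j}+1}{u_jx^{n_j}-1}
$$

of the indeterminates $x_1,\dots,x_r$ is a constant in $\mathbb K$.

Choose $a\in\mathbb Z^r$ which is not orthogonal to any nonzero vector among the $n_j$ and $n_j\pm n_k$. Replacing $(\nu_j,c_j)$ with $(-\nu_j,-c_j)$ where necessary, we may assume that $k_j:=a^{\rm T}n_j>0$. Substitute $x_h=y^{a_h}$ and expand in powers of $y$. For every integer $n\ge1$, this gives

$$
\sum_{j:\ k_j\mid n}c_ju_j^{n/k_j}=0.
$$

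Let $k:=\min_jk_j$ and $b:=\prod_jk_j$, and take $n=k(1+pb)$ with $p=0,1,2,\dots$ Since $1+pb$ is coprime to every $k_j$, only the indices with $k_j=k$ contribute:

$$
\sum_{j:\ k_j=k}c_ju_j\,(u_j^b)^p=0.
$$

These indices have a common vector $n_j$ by the choice of $a$. Their germs $u_j^b$ are distinct, since $u_j^b=u_{j'}^b$ would give $\mathrm e^{2b(\nu_j-\nu_{j'})}=1$, contrary to the hypothesis. Nonvanishing of the Vandermonde determinant implies $c_j=0$ for these indices, a contradiction. ∎
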